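# Deep Density Shaping with One Unit per Input, with Application to Estimation, Classification and Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Baram and Roth estimate a density on $\mathbb R^n$ by the Jacobian determinant of a layer of $n$ sigmoidal units trained for maximal output entropy. We stack such layers, with the hyperbolic tangent and no additional units. For every connectivity pattern containing the self-connections, we determine which densities can be approximated in divergence. If $n\ge2$ and the pattern is strongly connected, these are all densities with finite mean and entropy. A unit that shares no cycle with another unit yields only logistic conditional densities. If its output may be rescaled, it yields those whose quantile function extends conformally to a doubly slit plane.

For full connectivity, $n\ge2$, and densities on the cube with an $s$-Hölder square root, divergence $\varepsilon$ is reached at depth $\varepsilon^{-n/2s}$, up to logarithmic factors. The exponent is optimal for weights of polylogarithmic length. Exact maximization of a penalized empirical entropy then attains the minimax Hellinger rate, again up to logarithmic factors. The quantitative construction is given in the appendix.

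## 1 Introduction

Baram and Roth [1] proposed learning a density by training a sigmoidal layer to make its output uniform. The same criterion underlies Infomax [2] and normalizing flows [3]. One layer represents only linear images of product densities, and [1] ends by suggesting other transfer functions as a way to fit more general data. Depth is the other natural remedy. However, the determinant formula allows only $n$ units in each layer. No unit is free to hold an intermediate result, and every coordinate is squashed again at every layer.

In this work we determine what depth achieves under this restriction, for the hyperbolic tangent. Theorem 1 describes the attainable densities for each connectivity. An arbitrarily deep chain of single units turns out to be a Loewner evolution, and remains confined to a small family of analytic unimodal densities. Two units that feed each other remove the restriction entirely. For fully connected networks with $n\ge2$ and densities on the cube, Theorems 2–4 show that the missing units also cost little: the depth and the statistical error have the optimal exponents on Hölder classes. The results concern global optima, and not the convergence of gradient training.

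Networks of width $n$ cannot approximate all continuous functions uniformly [4]. For $n\ge2$, sigmoidal networks of that width are dense in $L^p$ [5], but this gives no control of their Jacobians. With leaky rectifiers, width $n$ suffices for approximating flow maps [6] and for weak approximation of distributions [7]. The inverse of a leaky rectifier is again a leaky rectifier, and the sigmoid has no such property. Universality theorems for coupling flows and neural differential equations [8] use auxiliary networks of unbounded width. Minimax rates are known for triangular transport maps [9], and convergence rates are known for neural differential equations [10]. We know of no earlier characterization or rate, in divergence, for sigmoidal networks of width $n$.

Several tools are borrowed. Lie brackets were applied to deep networks in [11], among other works. Generating self-maps of the half-plane infinitesimally is Loewner's idea [12]. Schwarzian derivatives and conformal inverse branches are standard in one-dimensional dynamics [13]. The appendix combines arithmetic coding with Moore's use of coordinates as stacks [14] and Bennett's reversible computation [15]. The statistical argument is that of Barron, Cover and Li [16].

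## 2 Deep Density Shaping

Let $x\in\mathbb R^n$ have density $p$ and entropy $h(x)$. Put $G(u)=\frac12(1+\tanh u)$ and $g=G'$, and let $G$ act on vectors componentwise. A *layer* is a map $x\mapsto G(Wx+t)$ with $W$ a nonsingular $n\times n$ matrix. A *plain network* of depth $L$ is a composition of $L$ layers. A *rescaled network* is a plain network followed by an invertible diagonal affine map that keeps its range in $[0,1]^n$.

The density estimate of a network $T$ is $q_T=|\det T'|$. Its integral is the volume of the range. This equals one for a single layer, as in [1], and is at most one in general. A change of variables gives

$$h(T(x))=-D(p\|q_T),\qquad D(p\|q)=\int p\log\frac pq .$$

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Whenever $\int q\le1$, the inequalities of Cauchy–Schwarz and Jensen give

$$\tfrac14\|p-q\|_1^2\le H^2(p,q)\le-2\log\int\sqrt{pq}\le D(p\|q).\tag{1}$$

We say that $p$ *can be shaped* by a family of networks if $\inf_T D(p\|q_T)=0$.

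A *connectivity* is a directed graph on $\{1,\dots,n\}$ containing every loop $i\to i$. In each layer, $W_{ij}$ must vanish unless $j\to i$. Write $j\preceq i$ if a directed path leads from $j$ to $i$. We call the strongly connected components *groups*. A unit that forms a group by itself is *solitary*. For a group $C$, let $A(C)$ be the set of units outside $C$ with a path into $C$.

A density on the line is *logistic* if it equals $w\,g(wu+t)$ for some $w>0$ and $t$. We call it *conformal* if its quantile function $Q:(0,1)\to\mathbb R$ extends to a one-to-one holomorphic function on

$$\Sigma=\mathbb C\setminus\big((-\infty,0]\cup[1,\infty)\big).$$

In that case $\Omega=Q(\Sigma)$ is symmetric about the real axis and meets it in the interval $I=Q((0,1))$. On $I$ the distribution function is $F=Q^{-1}$. Conversely, let $\Omega\ne\mathbb C$ be any symmetric simply connected domain with a marked real point $x_0$. Its *normalized* Riemann map $F:\Omega\to\Sigma$, with $F(x_0)=\frac12$ and $F'(x_0)>0$, defines a conformal density. Horizontal strips give the logistic densities.

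**Theorem 1** Fix a connectivity. A density $p$ can be shaped by rescaled networks of arbitrary depth if and only if the following conditions hold:

1. $E|x|<\infty$ and $h(x)>-\infty$.
2. $p(x)=\prod_C p(x_C\mid x_{A(C)})$ almost everywhere, the product being over the groups.
3. For every solitary unit $i$, the density $p(\,\cdot\mid x_{A(i)})$ is almost surely conformal.

For plain networks the same statement holds with "logistic" in place of "conformal". In particular, if $n\ge2$ and the connectivity is strongly connected, plain networks shape exactly the densities satisfying condition 1.

### Attainable maps

A *block* is a plain network followed by an invertible affine map, which must be diagonal unless the connectivity is full. A composition of blocks is a block. A map on an open set is *attainable* if it is a $C^1$ limit of blocks on each compact subset. Compositions and local $C^1$ limits of attainable maps are attainable.

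With $c_0=2g(1)/g'(1)$, a single unit computes either of the functions

$$\iota_\delta(u)=\frac{\tanh\delta u}{\delta}=u-\frac{\delta^2u^3}{3}+O(\delta^4),\qquad
\sigma_\delta(u)=\frac{G(1+c_0\delta u)-G(1)}{c_0\delta\,g(1)}=u+\delta u^2+O(\delta^2).\tag{2}$$

These expansions hold in $C^1$ on bounded sets. Since $\iota_\delta$ tends to the identity, every invertible affine map respecting the connectivity is attainable. So is the application of $G$ to a single coordinate.

Call a smooth vector field $v$ *usable* if its flow maps for positive times are attainable where they are defined. This holds as soon as, on each compact set, there are attainable maps equal to $x+\tau v(x)+o(\tau)$ in $C^1$ as $\tau\downarrow0$. Indeed, Euler's method converges for the differential equation together with its linearization.

Hence sums and smooth local $C^1$ limits of usable fields are usable. The flow of a field that depends continuously on time, and is usable at each time, is attainable. By the commutator formula for flows, the fields $v$ on $\mathbb R^n$ with both $v$ and $-v$ usable form a Lie algebra $\mathfrak g$. By (2), it contains $\partial_i$, $x_i^2\partial_i$, and $x_j\partial_i$ for $j\to i$. The field $-x_i^3\partial_i$ is also usable.

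**Lemma 1** If $f$ is a smooth function of the $x_j$ with $j\preceq i$ and $j\ne i$, then $f\partial_i$ and $fx_i\partial_i$ belong to $\mathfrak g$. If $i$ is not solitary, then $f\partial_i\in\mathfrak g$ even when $f$ also depends on $x_i$.

**Proof** It suffices to treat polynomials. For distinct indices, $[x_k\partial_j,x_j\partial_i]=x_k\partial_i$. Hence $x_j\partial_i\in\mathfrak g$ for all $j\preceq i$. If $f$ and $\tilde f$ do not involve $x_i$, then

$$[f\partial_i,x_i^2\partial_i]=2fx_i\partial_i,\qquad[\tilde f\partial_i,fx_i\partial_i]=f\tilde f\partial_i .$$

The first assertion follows by induction on the degree.

Now let $k\ne i$ belong to the group of $i$, and let $f$ be a monomial in the permitted variables other than $x_i$ and $x_k$. Then

$$[x_i^a\partial_k,\,fx_k\partial_i]=fx_i^a\partial_i-afx_i^{a-1}x_k\partial_k .$$

The bracket and the last term lie in $\mathfrak g$ by the first assertion. So $fx_i^a\partial_i\in\mathfrak g$ for every $a$. Repeated brackets with $x_k\partial_i$ replace powers of $x_i$ by powers of $x_k$, and give all monomials. ∎

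### A chain of single units

Let $n=1$. Since $G(-u)=1-G(u)$, we may take all weights to be positive. The Schwarzian derivative $\mathcal SB=-2(B')^{1/2}\big((B')^{-1/2}\big)''$ vanishes for affine maps and equals $-2$ for $G$. It obeys $\mathcal S(f\circ B)=(\mathcal Sf\circ B)B'^2+\mathcal SB$. Therefore

$$(B')^{-1/2}\ \text{is convex for every increasing block }B.\tag{3}$$

Let $\mathbb H$ be the upper half-plane. We use two classical results.

*Loewner's equation* ([17], Section 4.1). Let $\gamma$ be a simple curve that starts at a real point $\beta$ and otherwise lies in $\mathbb H$. Let $\varphi_t$ map $\mathbb H\setminus\gamma(0,t]$ conformally onto $\mathbb H$, with $\varphi_t(z)-z\to0$ at infinity. After a change of time, $\partial_t\varphi_t=2/(\varphi_t-U_t)$ for a continuous real function $U$. The equation also holds at real points $u<\beta$, where $\varphi_t(u)<U_t$.

*Carathéodory's theorem* ([18], Theorem 3.1). Let $\Omega_k$ and $\Omega$ be proper simply connected domains containing $x_0$. Suppose that each compact subset of $\Omega$ lies in $\Omega_k$ for large $k$, and that each boundary point of $\Omega$ is a limit of boundary points of the $\Omega_k$. Then the normalized Riemann maps of $\Omega_k$ converge to that of $\Omega$, locally uniformly on $\Omega$.

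**Lemma 2** The distribution function $F$ of a conformal density is attainable on $I$.

**Proof** The flow of $u^2\partial_u$ is $u/(1-tu)$. Thus every increasing Möbius map is attainable on any interval that avoids its pole. The substitution $w=-1/(u-c)$ turns $2(u-c)^{-1}\partial_u$ into $-2w^3\partial_w$. The former field is therefore usable on $u<c$. By Loewner's equation, each $\varphi_t$ is attainable on $(-\infty,\beta)$.

Exhaust $\Omega$ by the images of concentric discs under a symmetric Riemann map. By Carathéodory's theorem, we may assume that $I=(\alpha,\beta)$ is bounded, and that $\Omega$ is enclosed by a simple arc $\gamma$ from $\beta$ to $\alpha$ in $\mathbb H$ and by its mirror image. Stop the arc at a time $t$ before it reaches $\alpha$. Let $\Omega_t$ be the union of $\mathbb H\setminus\gamma(0,t]$, its mirror image, and $I$.

By reflection, $\varphi_t$ maps $\Omega_t$ conformally onto the union of the two half-planes and the interval $\varphi_t(I)$. Follow it by the increasing Möbius map that takes $\varphi_t(I)$ onto $(0,1)$ and $\varphi_t(x_0)$ to $\frac12$. The result is the normalized Riemann map of $\Omega_t$, and it is attainable on $I$. As the tip of the arc approaches $\alpha$, these maps converge to $F$ by Carathéodory's theorem. They are holomorphic, so their derivatives converge too. ∎

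**Lemma 3** Let $n=1$.

(a) If $q_{T_k}\to p$ in $L^1$ for rescaled networks $T_k$, then $p$ is conformal. If the networks are plain, then $p$ is logistic.

(b) Every conformal density with finite mean and entropy can be shaped by rescaled networks.

**Proof** (a) Take $T_k$ increasing, with range $(a_k,b_k)$. Since $b_k-a_k\to1$, we have $a_k\to0$, $b_k\to1$, and $T_k\to F$ uniformly.

The function $G^{-1}(u)=\frac12\log\frac u{1-u}$ maps each half-plane injectively into itself, and so does every increasing affine map. Hence $Q_k=T_k^{-1}$ extends to a one-to-one holomorphic function on the union of $(a_k,b_k)$ and the two half-planes. The values $Q_k(\frac12)$ and $Q_k(\frac23)$ are bounded. By Koebe's growth theorem, a subsequence converges locally uniformly on $\Sigma$. Its limit $Q$ satisfies $F(Q(u))=u$ on $(0,1)$. So $Q$ is the quantile function, and it is one-to-one by Hurwitz's theorem.

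Along this subsequence $T_k\to F$ in $C^1$, locally on $I$. If the networks are plain, (3) applies to $G^{-1}\circ T_k$. Then $\Psi=G^{-1}\circ F$ maps $I$ onto $\mathbb R$, and $\phi=(\Psi')^{-1/2}$ is convex. If $\phi'$ were positive somewhere, $\phi$ would grow at least linearly to the right of that point, and $\Psi=\int\phi^{-2}$ would be bounded above. Likewise $\phi'$ is nowhere negative. So $\Psi$ is affine.

(b) Translate so that $0\in I$. By Lemma 2 and (3), $p^{-1/2}$ is convex on $I$. Put $\kappa=(1-\delta)\iota_\delta$. Then $\kappa(I)$ has compact closure in $I$, and $\kappa(u)$ lies between $0$ and $u$. Consequently

$$p(\kappa(u))\ge\min\{p(0),p(u)\},\qquad \log\kappa'(u)\ge\log(1-\delta)-2\delta|u|.$$

Fatou's lemma gives $E\log(F\circ\kappa)'>E\log p-\varepsilon$ for small $\delta$. By Lemma 2 we may replace $F$ in this inequality by a block $B$, with $B(\kappa(I))$ inside a compact set $J\subset(0,1)$.

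It remains to bring the whole range into $[0,1]$. The domains $\mathbb C\setminus\{u\pm i\eta:u\in\mathbb R\setminus(0,1)\}$, marked at $\frac12$, contain $\mathbb R$ and converge to $\Sigma$ as $\eta\to0$. Their normalized Riemann maps $F_\eta$ take $\mathbb R$ onto $(0,1)$, are attainable on $\mathbb R$, and tend to the identity near $J$. Choose $\eta$ and $\delta'$ small, and approximate $F_\eta$ by a block on the bounded range of $\iota_{\delta'}$. Composing with $\iota_{\delta'}$ gives a block $R$ with $R(\mathbb R)\subset(0,1)$ and $R'\ge e^{-\varepsilon}$ on $J$. The network $T=R\circ B\circ\kappa$ has $D(p\|q_T)<2\varepsilon$. ∎

### Proof of Theorem 1

*Necessity.* The part of a network after its first layer has a continuous nonzero Jacobian determinant on the closed cube. If $W$ is the first weights matrix, it follows that

$$-\log q_T(x)=2\|Wx\|_1+O(1).\tag{4}$$

Suppose that $D(p\|q_T)<\infty$. The inequality $cE|x|\le D(p\|q_T)+\log\int e^{c|x|}q_T$, with $c$ small, shows that the mean is finite. Then $h(x)=-D(p\|q_T)-E\log q_T$ is finite too.

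Order the groups so that ancestors come first. For fixed $x_{A(C)}$, the map $x_C\mapsto T(x)_C$ is itself a network of width $|C|$. Thus $q_T=\prod_Cq_C(x_C\mid x_{A(C)})$, and each factor has integral at most one in $x_C$. If $x_{<C}$ denotes the coordinates of the earlier groups, then

$$D(p\|q_T)=\sum_CE\,D\big(p(\,\cdot\mid x_{<C})\,\big\|\,q_C(\,\cdot\mid x_{A(C)})\big).\tag{5}$$

Take a sequence of networks with summable divergences. By (1) and (5), their factors converge to $p(\,\cdot\mid x_{<C})$ in $L^1$, almost surely. The limit therefore depends only on $x_{A(C)}$, which is condition 2. Lemma 3(a) gives condition 3.

*Sufficiency.* Fix a group $C$, and write $y=x_C$, $z=x_{A(C)}$ and $\rho(y)=\prod_i g(y_i)$. Conditions 1 and 2 give $E\,D(p(\,\cdot\mid z)\|\rho)<\infty$. We first choose a countable family of densities $r_1=\rho,r_2,\dots$ such that

$$\inf_kD(p(\,\cdot\mid z)\|r_k)=0\quad\text{almost surely.}\tag{6}$$

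For a solitary unit, take the densities of chains with positive rational weights and rational thresholds, rescaled to have range $(0,1)$. In the plain case take only chains of depth one. Then (6) follows from condition 3, Lemma 3(b), (4) and dominated convergence.

For $|C|\ge2$, consider the positive densities $r$ with $r-\rho$ smooth and compactly supported. Let $\pi$ be any density with $D(\pi\|\rho)<\infty$. Truncating and mollifying $\log(\pi/\rho)$ gives $\phi_k\in C_c^\infty$ with $\rho e^{\phi_k}\to\pi$ in $L^1$ and $\int\pi\phi_k\to D(\pi\|\rho)$. Fix a nonnegative $\chi\in C_c^\infty$ with $\int\pi\chi>0$. There are constants $c_k\to0$ for which $\rho e^{\phi_k-c_k\chi}$ has integral one, and the divergence of $\pi$ from these densities tends to zero. A countable subfamily, uniformly dense among the perturbations supported in each ball, therefore satisfies (6).

By dominated convergence, there is an $M$ with $E\min_{k\le M}D(p(\,\cdot\mid z)\|r_k)<\varepsilon$. We now place $r_1,\dots,r_M$ at the vertices of a family $r_\theta$ indexed by a simplex.

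* For $|C|\ge2$, take mixtures.
* For a solitary unit, first bring the chains to a common depth by prefixing copies of $\iota_\delta$ and rescaling. For small $\delta$ this preserves the strict inequality. Then interpolate the weights and thresholds linearly, always rescaling the range to $(0,1)$.

In both cases $\log r_\theta(y)$ is continuous, and is bounded in absolute value by a constant times $1+|y|$. Mollify the measurable function that assigns to $z$ its best vertex. Since $z$ has a density, dominated convergence yields a smooth simplex-valued function $\theta(z)$ with

$$E\,D(p(\,\cdot\mid z)\|r_{\theta(z)})<\varepsilon .$$

There is an attainable map that changes only $y$, takes it into the open cube, and has Jacobian determinant $r_{\theta(z)}(y)$. For a solitary unit it is the chain itself. That chain is composed of $G$ and of maps $y\mapsto e^{a(z)}y+b(z)$, which are attainable by Lemma 1.

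For $|C|\ge2$ we use Moser's construction [19]. Write $r_k-\rho=\operatorname{div}V_k$, with $V_k$ smooth and compactly supported. The field

$$\frac{\sum_k\theta_k(z)V_k(y)}{t\rho(y)+(1-t)r_{\theta(z)}(y)},\qquad0\le t\le1,$$

transports $r_{\theta(z)}$ to $\rho$, by the continuity equation. Its flow is attainable by Lemma 1, and we follow it by $G$.

Apply these maps to the groups, descendants first. We obtain an attainable map $\Phi:\mathbb R^n\to(0,1)^n$. Its Jacobian determinant $r$ satisfies $|\log r|=O(1+|x|)$, and $D(p\|r)<n\varepsilon$ by condition 2. By dominated convergence, the same strict bound holds for $\Phi\circ\iota_\delta$ when $\delta$ is small.

Finally, approximate $\Phi$ by a block on $[-1/\delta,1/\delta]^n$. The range of the composition stays in the unit cube, and its logarithmic Jacobian changes uniformly little on all of $\mathbb R^n$. In the plain case $\Phi=G\circ\Psi$ with $\Psi$ attainable, and we approximate $\Psi$ instead. ∎

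### Application to forecasting

The predictor of [1] connects the first $n-1$ units fully. The last unit, which holds the value to be predicted, receives from all the others and sends to none of them. At depth one this gives a linear estimator.

Let $n\ge3$. By Theorem 1, deep plain networks with this connectivity leave the law of the past unrestricted, apart from condition 1. The predictive density is logistic, with arbitrary location and scale functions of the past. Rescaling the output enlarges the family to the conformal densities. At every depth, (3) makes the maximum density prediction a convex minimization problem. A single connection from the last unit back to any other makes every density with finite mean and entropy attainable.

**Example** The uniform, exponential and Gumbel densities have quantile functions $u$, $-\log(1-u)$ and $-\log(-\log u)$, so they are conformal. The Laplace density is not analytic, and a bimodal density violates the convexity of $p^{-1/2}$. Each therefore stays at a positive divergence from all chains of single units, whatever their depth and weights.

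## 3 Estimating Smooth Densities

From here on $n\ge2$, the networks are plain and fully connected, and $p$ is supported in $[0,1]^n$. A network has *$b$-bit weights* if its weights and thresholds are multiples of $2^{-b}$ of absolute value at most $2^b$.

### The required depth

A *digit model of size $(m,S)$* is a density on $[0,1)^n$ of the following kind. The first $k\ge1$ binary digits of each coordinate, where $nk\le m$, are generated one at a time in a fixed order. All later digits are independent fair bits. Each of the $nk$ conditional probabilities is a multiple of $2^{-m}$ in $(0,1)$, computed from the preceding digits by a circuit with at most $m$ gates. A gate is either a Boolean gate with two inputs or a look-up in a fixed table of $S\le2^m$ words of $m$ bits.

**Theorem 2** For every digit model $r$ of size $(m,S)$, there is a network $T$ of depth $S\,m^{O(1)}$, with $m^{O(1)}$-bit weights, such that

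$$D(p\|q_T)\le D(p\|r)+2^{-m}$$

for every density $p\le2^m$ on the cube. The implied constants are absolute.

The proof is in the appendix. The linear dependence on $S$ is what produces sharp exponents.

Fix $s>0$, $M>1$ and $1\le d\le n$. Let $\mathcal H$ be the class of densities

$$p(x)=\prod_jp_j(x_{I_j}\mid x_{J_j})$$

on the cube, where the sets $I_j$ partition the coordinates, $J_j\subset I_1\cup\dots\cup I_{j-1}$, $|I_j\cup J_j|\le d$, and $\sqrt{p_j}$ has Hölder $C^s$ norm at most $M$. The sets may depend on $p$, and the factors may vanish. For $d=n$, the class contains all densities with $\|\sqrt p\|_{C^s}\le M$. For smaller $d$, it contains segments of Markov sequences of order $d-1$ with such factors. Constants below depend only on $d$, $s$ and $M$.

**Theorem 3** For $p\in\mathcal H$ and $0<\varepsilon<\frac12$, there is a network with $D(p\|q_T)\le\varepsilon$ that has depth at most $\varepsilon^{-d/2s}\,(n\log\frac1\varepsilon)^C$ and $(n\log\frac1\varepsilon)^C$-bit weights.

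**Proof** Let $K$ be a power of two. On each cube of the grid of side $1/K$, replace $\sqrt{p_j}$ by its Taylor polynomial, with coefficients rounded to $O(\log K)$ bits. The resulting function $\pi_j$ has error $O(K^{-s})$. Let $\rho_j$ be $\pi_j^2$ plus a power of two comparable to $K^{-2s}$. Then $|\sqrt{p_j}-\sqrt{\rho_j}|=O(K^{-s})$ and $p_j=O(\rho_j)$. With all integrals taken over $x_{I_j}$,

$$D\Big(p_j\,\Big\|\,\frac{\rho_j}{\int\rho_j}\Big)\le\int\Big(p_j\log\frac{p_j}{\rho_j}-p_j+\rho_j\Big)\le\int\frac{(p_j-\rho_j)^2}{\rho_j}=O(K^{-2s}).$$

Truncate the conditioning variables to $k$ digits, and average the normalized $\rho_j$ over cells of side $2^{-k}$. Within a grid cube, $\log\rho_j$ has Lipschitz constant $O(K^s)$. A suitable $k=O(\log K)$ therefore preserves the bound.

Generate the digits coordinate by coordinate, in the order of the factors, with leading digits first. Each conditional probability is a ratio of integrals of $\rho_j$ over boxes. Each such integral is an alternating sum of at most $2^d$ values of the iterated primitive of $\rho_j$ in the variables $x_{I_j}$. On each grid cube, this primitive is a polynomial of bounded degree whose rational coefficients have $O(\log K)$ bits. We store the coefficients in a table of size $S=O(nK^d)$.

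The conditional probabilities are at least a constant times $K^{-2s}$, so rounding them to a large multiple of $\log K$ bits is harmless. We obtain a digit model $r$ with $m=(n\log K)^{O(1)}$ and $D(p\|r)=O(nK^{-2s})$. Enlarge $m$ so that $2^m\ge M^{2n}$ and $2^m\ge K^{2s}$. Now apply Theorem 2, with $K$ a sufficiently large multiple of $(n/\varepsilon)^{1/2s}$. ∎

### Training from samples

Let $x^{(1)},\dots,x^{(N)}$ be independent samples from $p$, with $N\ge2$. For a network of depth $L$ with $b$-bit weights, where $b\ge1$ is minimal, put $\ell(T)=8n^2Lb$. Let $\hat T$ maximize

$$\sum_{i=1}^N\log q_T(x^{(i)})-2\ell(T)\tag{7}$$

over all such networks. The sum is the empirical form of the entropy criterion of [1]. The rule uses no knowledge of $s$, $d$ or the factorization.

**Theorem 4** The maximum in (7) is almost surely attained, and

$$\sup_{p\in\mathcal H}E\,H^2(p,q_{\hat T})\le(n\log N)^C\,N^{-2s/(2s+d)} .$$

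The exponent of $N$ is optimal among all estimators. The exponent in Theorem 3 is optimal in the following sense. If $\varepsilon$ is small and every $p\in\mathcal H$ has a network with $D(p\|q_T)\le\varepsilon$, depth at most $L$ and $b$-bit weights, then $Lb\ge c\,n^{-2}\varepsilon^{-d/2s}$.

**Proof** At most $2^{(2b+2)n(n+1)L}$ networks have given $L$ and $b$, so $\sum_Te^{-\ell(T)}\le1$. Put

$$a_T=\int\sqrt{pq_T}\le1,\qquad Z_T=e^{-\ell(T)}\prod_i\sqrt{q_T(x^{(i)})/p(x^{(i)})}.$$

Then $E\sum_TZ_Ta_T^{-N}\le1$. In particular $\sum_TZ_T$ is almost surely finite. It has a largest term, and that term maximizes (7). Jensen's inequality gives $E\log(Z_{\hat T}a_{\hat T}^{-N})\le0$. Hence, by (1), every fixed $T$ satisfies

$$E\,H^2(p,q_{\hat T})\le-\frac2NE\log Z_{\hat T}\le-\frac2NE\log Z_T=D(p\|q_T)+\frac{2\ell(T)}N.\tag{8}$$

Theorem 3, with $\varepsilon$ of order $N^{-2s/(2s+d)}$, gives the upper bound.

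The class $\mathcal H$ contains all sufficiently small $C^s$ perturbations of the uniform density in $d$ variables. On these, every estimator has worst-case squared Hellinger risk at least $c_1N^{-2s/(2s+d)}$. This is the classical minimax lower bound (see [20]). Under the last hypothesis of the theorem, (8) therefore gives

$$c_1N^{-2s/(2s+d)}\le\varepsilon+16n^2Lb/N .$$

Taking $N=\lfloor(c_1/2\varepsilon)^{(2s+d)/2s}\rfloor$ completes the proof. ∎

### Application to classification

Suppose that finitely many classes have known priors $\pi_c$ and densities $p_c\in\mathcal H$. Train a network on $N$ samples from each class, and choose the class with the largest $\pi_c\hat q_c(x)$. A pointwise comparison with the Bayes choice bounds the excess error probability by $\sum_c\pi_c\|p_c-\hat q_c\|_1$. By (1) and Theorem 4, its expectation is at most $(n\log N)^CN^{-s/(2s+d)}$. For fixed $d$, the dependence on the input dimension is polynomial.

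## 4 Conclusion

For hyperbolic tangent networks with one unit per input, the cycles of the connectivity decide what depth can accomplish. Solitary units are confined to logistic or conformal conditional densities. With two or more fully connected units, every density of finite mean and entropy can be shaped, and on the Hölder classes above the depth and the estimation error have the optimal exponents. Our networks use large and finely tuned weights, although each weight has a short description. Whether an efficient training algorithm attains the same rates remains open.

## Appendix: Construction of the Shaping Network

We prove Theorem 2. A *slide* is a map that adds a constant $c$ to $x_j$ when $x_i\ge\theta$, where $i\ne j$. It is a bijection and preserves volume. A *smooth step* applies to one coordinate either an increasing affine map or a map $u\mapsto\alpha G(\beta u)$ with $\alpha,\beta>0$. We show that blocks can imitate slides, and that slides and smooth steps can shape a digit model. Distances are in the maximum norm.

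**Lemma 4** Let $b\ge n$, and consider a slide with $|c|,|\theta|\le2^b$. There is a block $B$ of depth $O(b^3)$, all of whose parameters have $b^{O(1)}$ bits, such that for $\|x\|\le2^b$:

1. $\big|\log|\det B'(x)|\big|\le2^{-b}$.
2. $\|B(x)-x\|\le2|c|+1$.
3. If $|x_i-\theta|\ge2^{-b}$, then $B(x)$ is within $2^{-b}$ of the value of the slide.

**Proof** Call a quantity *moderate* if it is at most $2^{b^{O(1)}}$. We repeatedly use the following consequence of the chain rule. Suppose that $b^{O(1)}$ maps have moderate first and second derivatives within unit distance of an orbit. Then so does their composition, on a neighborhood whose radius has a moderate reciprocal. Moreover, small errors in the maps are amplified by only a moderate factor. The small parameters $\eta,\mu,\delta$ below are chosen in this order, and each has a moderate reciprocal.

*Step 1: the sign function.* Put $u=2^{-b-2}(x_i-\theta)$, so that $|u|\le\frac12$. Let $\nu$ be a large integer multiple of $b$. The function $\omega(t)=2\pi^{-1/2}e^t\exp(-e^{2t})$ has integral one. In the strip $|\operatorname{Im}t|\le\frac12$ it is analytic, decays uniformly, and has bounded integrals of its modulus on horizontal lines. The trapezoidal rule with step $1/\nu$ therefore integrates every translate of $\omega$ with error $O(e^{-\pi\nu})$ ([21], Theorem 5.1). Define

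$$\psi(u)=\frac2{\nu\sqrt\pi}\sum_{|l|\le\nu^2}u\,e^{l/\nu}\exp(-u^2e^{2l/\nu})=\frac{\operatorname{sign}u}{\nu}\sum_{|l|\le\nu^2}\omega\Big(\frac l\nu+\log|u|\Big).$$

Since $\omega>0$, we have $|\psi|\le2$. For $e^{-\nu/2}\le|u|\le1$ the omitted terms contribute $O(e^{-\nu})$, so there $\psi(u)=\operatorname{sign}u+O(e^{-\nu})$.

Each term of $\psi$ is a moderate multiple of the derivative of some $e^{-au^2}$ with $e^{-2\nu}\le a\le e^{2\nu}$. Replace this Gaussian by

$$\phi(u)=(1-2^{-4\nu}au^2)^{2^{4\nu}}.$$

Since $|(1-t/K)^{K-1}-e^{-t}|=O(1/K)$ on $[0,K]$, the total change in $\psi$ on $[-1,1]$ is $O(e^{-\nu})$. Each $\phi$ is a composition $f_k\circ\dots\circ f_1$ of $k=4\nu+1$ quadratic polynomials that map $[-1,1]$ into itself.

*Step 2: adding $\lambda\phi'(u)$ to $y=x_j$, for moderate $\lambda$.* Consider the Hénon maps

$$\Theta_l(u,v)=(f_l(u)-\eta v,\ \eta u),\qquad \Theta=\Theta_k\circ\dots\circ\Theta_1=(U,V).$$

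The determinant of $\Theta'$ is $\eta^{2k}$, and $(\Theta')^{-1}e_2=\eta^{-2k}(-U_v,U_u)$. Starting from $(u,y)$, perform five operations:

1. Set $v=\mu y$.
2. Apply $\Theta$.
3. Add $\lambda\mu\eta^{2k}$ to the second coordinate.
4. Apply $\Theta^{-1}$.
5. Divide the second coordinate by $\mu$.

The composite has determinant exactly one. By Taylor's formula for $\Theta^{-1}$, its value is

$$\big(u,\ y+\lambda U_u(u,\mu y)\big)+O(\mu).$$

For moderate $y$ the implied constant is moderate, and it does not depend on $\mu$. At $\eta=0$ we have $U=\phi(u)$. Apply the chain rule estimate along the orbit of $(u,0,0)$, treating $\eta$ as a third variable. It shows that $|U_u(u,\mu y)-\phi'(u)|$ is at most a moderate multiple of $\eta+\mu|y|$, with a factor independent of both parameters.

Carry this out for each of the $O(\nu^2)$ terms of $\psi$. We obtain a map of determinant one that adds $c(1+\psi(u))/2$ to $x_j$, with error less than $2^{-b-2}$ in every coordinate. Its intermediate values are moderate. It is composed of $O(b^3)$ copies of the shear $(u,y)\mapsto(u,y+u^2)$ and of affine maps that are moderate together with their inverses.

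*Step 3: layers.* By (2), the one-layer block

$$(u,y)\mapsto\Big(\sigma_\delta(u),\ \frac{\sigma_\delta(u)-\iota_\delta(u-\delta y)}{\delta}\Big)$$

is within $O(\delta R^3)$ of that shear in $C^1$ on a box of radius $R\ge1$. Pass the other coordinates through $\iota_\delta$, and substitute this block for each shear. For small $\delta$ the three assertions hold with room to spare. The values and the Jacobian determinant of the resulting block are moderately Lipschitz in its parameters. These can therefore be rounded to $b^{O(1)}$ bits. ∎

Enlarging $m$ preserves a digit model, so we may assume that $m$ exceeds any given absolute constant.

**Lemma 5** Let $r$ be a digit model of size $(m,S)$. There is a composition $P$ of $Sm^{O(1)}$ slides and $O(n)$ smooth steps, with $m^{O(1)}$-bit parameters, that has the following properties on $[0,1)^n$. Along each orbit, every smooth step has derivative at least $2^{-m^{O(1)}}$. The Jacobian determinant $q_0$ of $G\circ P$ satisfies $\log q_0\ge\log r-2^{-3m}$ almost everywhere.

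**Proof** Put $\tau=2^{-4m}$ and $w=21m^2$. Call a function of binary words *cheap* if it is computed by $m^{O(1)}$ gates, look-ups included. We first describe two operations.

*Rewriting.* Suppose that $0\le x_i<2^{h_i}$, where the integers $h_i$ do not depend on the input. Regard the binary expansion of $x_i$ as a stack with its leading digit on top. Zeros can be pushed, and known zeros removed, merely by changing $h_i$.

Let $t=\lfloor2^{e-h_i}x_i\rfloor$ be the word formed by the top $e\le3$ digits of stack $i$. Let $\pi$ be a permutation of such words, and let $j\ne i$. First add $2^{h_j}\pi(t)$ to $x_j$. This amount is a step function of $x_i$. Then subtract $2^{h_i-e}t$ from $x_i$. This amount is a step function of the new $x_j$. So at most sixteen slides move the digits to stack $j$ and apply $\pi$ to them.

Two stacks thus form a tape. We can move along it and apply any reversible gate, including a swap, to three adjacent digits. A reversible circuit on $m^{O(1)}$ digits, gathered from the tops of the stacks, costs $m^{O(1)}$ slides per gate.

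Now let $f$ be injective on the words that can occur, and suppose that $f$ and its inverse are cheap. Following [15], compute $f(a)$, copy it, and undo the computation. Then erase $a$ in the same way, using $f^{-1}$. All work digits return to zero. A look-up needs $O(Sm)$ reversible gates: for each table entry, test the address, add the entry conditionally, and undo the test. Hence $Sm^{O(1)}$ slides replace $a$ by $f(a)$, distributed over the stacks in any prescribed way. We call this a rewriting. Its Jacobian determinant is one.

*Stretching.* Suppose that $x_i\in[0,A)$, and that the positive integers $A,A'\le2^w$ are cheap functions of a word on another stack. We claim that $x_i$ can be mapped into $[0,A')$ with derivative at least $e^{-\tau}A'/A$.

Put $\Lambda=16/\tau$, $\beta=2^{-w}/\Lambda$, $\alpha=2^{w+1}\Lambda/\beta$ and $\chi(u)=\alpha G(\beta u)$. On $[0,\infty)$ the derivative $\chi'$ decreases from $2^w\Lambda$ to zero. Its logarithm changes by at most $\tau/8$ on any interval of length $2^w$. Since the exponential function is computable in polynomial time, we can cheaply find integers $t\ge0$ and $t'$, of $O(w)$ bits, with

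$$-\frac\tau2\le\log\frac{\chi'(t)}{\Lambda A'/A}\le-\frac\tau4,\qquad\chi(t)-2<t'\le\chi(t).$$

On $[t,t+A]$ we have $\chi'\ge e^{-\tau}\Lambda A'/A$. The image of this interval has length at most $e^{-\tau/4}\Lambda A'\le\Lambda A'-2$. Add $t$ to $x_i$ by rewriting its integer part, apply $\chi$, subtract $t'$ by another rewriting, and divide by $\Lambda$. This proves the claim.

*Encoding.* Move the first $k$ digits of every coordinate to stack 2. In the order of the model they form an integer $a$, whose probability is $2^{-w}N(a)$ for a positive integer $N(a)$. Both $N(a)$ and $F(a)=\sum_{a'<a}N(a')$ are cheap. Indeed, $2^{-w}F(a)$ is the sum, over the digits of $a$ that equal one, of the probability of the preceding digits followed by a zero.

Multiply $x_1$ by $2^k$, and stretch $[0,1)$ into $[0,N(a))$. Rewrite the pair $(a,\lfloor x_1\rfloor)$ as the single integer $F(a)+\lfloor x_1\rfloor$ on stack 1. The inverse of this rewriting is cheap, by bisection. The point now lies in $[0,2^w)\times[0,2^{-k})^{n-1}$, and we scale this box to the unit cube. The Jacobian determinant so far is at least

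$$e^{-\tau}2^{nk-w}N(a)=e^{-\tau}r(x).$$

*Compensating for the last layer.* Put $Z=4m$ and $z_l=-Z+l\tau$ for $0\le l\le2Z/\tau$. Let $\Gamma(l)$ be a cheaply computed integer within one of $2^w\,(G(z_l)-G(-Z))/\tanh Z$, exact at both ends. Since $2^w\tau g\ge1/\tau$ on $[-Z,Z]$,

$$A_l:=\Gamma(l+1)-\Gamma(l)=2^w\tau\,g(z)\,(1+O(\tau))\qquad\text{for }z\in[z_l,z_{l+1}].$$

Treat each coordinate in turn. Multiply it by $2^w$. Rewrite its integer part $c$ as $c-\Gamma(l)$, where $\Gamma(l)\le c<\Gamma(l+1)$, keeping $l$ on another stack. Stretch $[0,A_l)$ into $[0,1)$, obtaining a value $u$. Move $l$ back to form $l+u$, and map this affinely to $z=-Z+\tau(l+u)$.

The derivative of these operations is at least $2^we^{-\tau}\tau/A_l=(1-O(\tau))/g(z)$. The last layer contributes $g(z)$. Altogether $\log q_0\ge\log r-O(n\tau)\ge\log r-2^{-3m}$. ∎

**Proof of Theorem 2** In $G\circ P$, replace each slide by the block of Lemma 4, with a parameter $b$ to be chosen. Realize each nonlinear smooth step by one layer. In that layer, pass the other coordinates through $\iota_\delta$, with $\delta$ a power of two so small that values and logarithmic Jacobians change by at most $2^{-b}$ on the box of radius $2^b$. Merge consecutive affine maps. The result is a plain network $T$ of depth $Sm^{O(1)}b^3$ with $(mb)^{O(1)}$-bit weights.

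Below, $R_1,R_2,\dots$ are bounds of the form $2^{m^{O(1)}}$ that *do not depend on $b$*.

By assertion 2 of Lemma 4, every orbit starting in the cube, whether exact or simulated, lies in a box of radius $R_1$ after each step. This holds provided that $2^b\ge R_1$. On that box, the logarithmic derivatives of the smooth steps and of the last layer are bounded and Lipschitz, with constant $R_2$. With assertion 1, this gives $|\log q_T-\log q_0|\le R_3$ throughout the cube.

Call $x$ *safe* if its exact orbit meets each slide at distance at least $2^{-b/2}$ from the cutting hyperplane. Every initial part of $P$ is injective, with Jacobian determinant at least $1/R_4$ on the cube. The unsafe points therefore have volume at most $R_52^{-b/2}$.

For safe $x$, the simulated orbit stays within $R_62^{-b}$ of the exact one, provided that $R_62^{-b}\le2^{-b/2-1}$. Indeed, by induction the two points lie on the same side of each cut, at distance at least $2^{-b}$ from it. A slide moves both by the same translation, and its simulation adds at most $2^{-b}$ to the error. Only the $O(n)$ smooth steps amplify the error. Thus $|\log q_T-\log q_0|\le R_72^{-b}$ at safe points, and

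$$\int_{[0,1]^n}|\log q_T-\log q_0|\le R_72^{-b}+R_3R_52^{-b/2}\le2^{-3m}$$

for a suitable $b=m^{O(1)}$. If $p\le2^m$, Lemma 5 now gives

$$D(p\|q_T)-D(p\|r)\le2^{-3m}+2^{-2m}\le2^{-m}.\qquad∎$$
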